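\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}
\def\mF{\mathcal{F}}
\def\mX{\mathcal{X}}
\def\mR{\mathcal{R}}
\def\mY{\mathcal{Y}}
\def\bbC{\mathbb{C}}
\def\bbE{\mathbb{E}}
\def\bbS{\mathbb{S}}
\def\bbG{\mathbb{G}}
\def\eps{\epsilon}
\newcommand{\rone}{\operatorname{r}_1}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Decompositions beyond the square root rank]
{Tensor Decompositions and Approximations beyond the Square Root Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A69, 65F99, 68Q25}
\keywords{tensor, decomposition, rank, approximation, osculating space}

\begin{abstract}
Reshaping methods decompose a tensor with $N$ entries when its rank is at most about $\sqrt N$. We consider tensors of high order and bounded dimensions, with random factors and arbitrary weights. For every fixed $\delta>0$, we show that they can be decomposed in polynomial time up to rank $N^{1-\delta}$. The laws of the factors may be unknown and far from isotropic. If the given tensor is close to such a tensor, the method gives a quasi-optimal approximation whose constant tends to one. In quasi-polynomial time it reaches rank $N/(\log N)^{O(1)}$, which is optimal up to the logarithmic factor.
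\end{abstract}

\maketitle

\section{Introduction}

Let $\mF\in\bbC^{n_1\times\cdots\times n_m}$ be a tensor of order $m$, with all $n_j\ge2$. It has $N=n_1\cdots n_m$ entries. A decomposition of length $r$ is an expression
\begin{equation}\label{eq:cp}
\mF=\sum_{s=1}^r\lambda_s\,u^{s,1}\otimes\cdots\otimes u^{s,m},
\end{equation}
with weights $\lambda_s\in\bbC$ and unit vectors $u^{s,j}\in\bbC^{n_j}$, called factors. The least possible length is the rank of $\mF$. The low rank approximation problem asks for a sum of this form that is close to $\mF$ in the Hilbert--Schmidt norm. Each term has at least $m+1$ free parameters, so in general $\mF$ does not determine the terms when $r>N/(m+1)$. Generic uniqueness is known close to this limit. For instance, it holds up to a constant fraction of $N/(m+1)$ when all $n_j=2$ \cite{BCO}.

Efficient algorithms stop much earlier. Nie, Wang and Zheng \cite{NWZ} use generating polynomials to decompose generic tensors of low rank. They also prove that the method gives an error $O(\eps)$ for a tensor at a small distance $\eps$ from such a tensor, with a constant that depends on the tensor. For high orders, they reshape $\mF$ to dimensions $p_1\ge p_2\ge p_3$ and require $r\le p_2$. This forces $r\le\sqrt N$. To our knowledge, the other polynomial time methods also require $r=O(\sqrt N)$. They include simultaneous diagonalization \cite{BCMV,LRA}, methods for finding rank-$1$ tensors in subspaces \cite{JLV}, Koszul--Young flattenings \cite{KMW}, the algorithm under Kruskal's condition \cite{Sivan}, and sum of squares methods for random factors \cite{MSS}.

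There are reasons for this threshold. When all $n_j=n$, no linear map from tensors to matrices certifies a rank above $2^mn^{\lfloor m/2\rfloor}$ \cite{EGOW}. When $m$ is fixed and $n$ grows, low degree polynomials cannot decompose random tensors whose rank is much bigger than $\sqrt N$ \cite{Wein}. Jha, Mazzali and Xu \cite{JMX} recently passed the threshold for random symmetric tensors of orders $3$ and $4$ with unit weights. Their algorithm takes time $n^{\tilde O(\ell)}$ for ranks up to about $n^{m/2}\ell^{m/2-1}$. So a gain by a power of $N$ costs time exponential in a power of $N$.

\subsection*{Contributions}

We show that the square root threshold disappears for tensors of high order and bounded dimensions. Fix $\delta>0$ and an upper bound $n$ for the $n_j$. Draw the factors independently, from laws that do not concentrate near hyperplanes. Real or complex Gaussian vectors qualify, and so do vectors with entries uniform in $[0,1]$. Suppose
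\[
r\le N^{1-\delta}.
\]
Our main result is Theorem~\ref{thm:main}. With high probability, the following holds simultaneously for all weights. Let $\mX$ be the sum in \eqref{eq:cp} and let $\mF$ be any tensor with $\|\mF-\mX\|\le\eps$. Then $N^C\log(2+\|\mF\|/\eps)$ operations suffice to compute a sum $\widehat\mX$ of at most $r$ rank-$1$ tensors such that
\[
\|\mF-\widehat\mX\|\le\|\mF-\mX\|+N^C\eps\,\min\Big\{1,\frac{\eps}{\min_s|\lambda_s|}\Big\}.
\]
The algorithm does not need to know the laws. If they are known, it also recovers every term of $\mX$ within $N^C\eps$. For $\mF=\mX$ this is a decomposition to any accuracy. For $\mF\ne\mX$ it is a quasi-optimal approximation, whose constant is close to one in a neighborhood of inverse polynomial size. Theorem~\ref{thm:second} extends the range to $r\le N/m^{10}$ in quasi-polynomial time.

The starting point is that a grid of constant mesh on the set of rank-$1$ tensors has only $N^{O(1)}$ points. The nearest grid point is typically almost orthogonal to a given term, and small terms are hidden by large ones. We proceed as follows. First, we attach to each grid point an osculating space, which contains all nearby rank-$1$ tensors up to a very small error. Second, we distribute $\mF$ among these spaces by convex optimization. Third, we read off rank-$1$ terms and repeat with the residual. The key step in the analysis is a null space property (Theorem~\ref{thm:nsp}). Its proof uses a contraction inequality to reduce arbitrary weights to random signs.

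Several ingredients come from earlier work. Random supports with random signs are known to overcome a square root bound in sparse recovery \cite{CR,Tropp}, and null space properties are a standard tool there \cite{CDD}. Adding derivatives to grid points is the idea of continuous basis pursuit \cite{ETS}. Atomic norm minimization was applied to overcomplete tensors of order three in \cite{LPST}. The change of coordinates in Lemma~\ref{lem:balance} is the radial isotropic position of \cite{Forster,Tyler}.

Section~\ref{sec:pre} fixes the notation and the random model. Section~\ref{sec:osc} studies osculating spaces and proves the null space property. Decomposition algorithms are given in Section~\ref{sec:dec}. Section~\ref{sec:app} contains the approximation algorithm and the main theorems, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection*{Notation}

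We fix $n\ge2$, $L\ge1$ and $\delta\in(0,1)$, and assume $2\le n_j\le n$. Thus $2^m\le N\le n^m$. The letters $c,C$ denote positive constants that depend only on $n,L,\delta$. We always assume that $m$ is sufficiently large in terms of $n,L,\delta$, and that $1\le r\le N/m^{10}$. The last inequality follows from $r\le N^{1-\delta}$ for large $m$. Set
\begin{equation}\label{eq:rho}
\Lambda=(eL)^n,\qquad \rho=(48L\Lambda n^6)^{-1}.
\end{equation}
Tensors carry the standard Hermitian inner product, and linear maps carry the operator norm. We count arithmetic operations, comparisons and square roots of real numbers. The eigenvalue decomposition of a Hermitian matrix of size at most $n$ counts as one operation.

\subsection{Rank-$1$ tensors}

A \emph{point} is a line spanned by a rank-$1$ tensor, and $\bbS$ is the set of all points. We represent a point by any nonzero tensor on it. For $\phi=\phi_1\otimes\cdots\otimes\phi_m$ and $\psi=\psi_1\otimes\cdots\otimes\psi_m$ with unit factors, let
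\[
d(\phi,\psi)=\frac1m\sum_{j=1}^m\sin\angle(\phi_j,\psi_j)
=\frac1m\sum_{j=1}^m\|\phi_j\phi_j^*-\psi_j\psi_j^*\|.
\]
This is a metric on $\bbS$. Its closed balls are denoted by $B(\phi,t)$. For $0<\eta\le1$, choose at most $(C/\eta)^{2n}$ unit vectors in each $\bbC^{n_j}$, so that every line makes an angle of sine at most $\eta$ with one of them. Their outer products form the grid $\bbG_\eta\subset\bbS$, with $|\bbG_\eta|\le(C/\eta)^{2nm}$.

For a tensor $\mY$, let $\rone(\mY)$ be obtained by projecting each mode onto a leading singular vector of the flattening for that mode. This is the truncated higher order SVD \cite{HOSVD}. It satisfies
\begin{equation}\label{eq:hosvd}
\|\mY-\rone(\mY)\|\le\sqrt m\,\|\mY-x\|\quad\text{for every $x$ of rank at most $1$.}
\end{equation}

\subsection{Random factors}

Let $\mu_j$ be a probability law on the unit vectors of $\bbC^{n_j}$ such that
\begin{equation}\label{eq:spread}
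\mu_j\{u:|v^*u|\le t\}\le Lt\quad\text{for all unit vectors $v$ and all $t>0$.}
\end{equation}
This holds for some $L$ whenever $\mu_j$ has a bounded density on the real or complex unit sphere.

\begin{definition}
The factors $u^{s,j}$ are called \emph{$(L,\Delta)$-random} if the $r$ tuples $(u^{s,1},\ldots,u^{s,m})$ are independent and each has density at most $\Delta$ with respect to one product law $\mu_1\times\cdots\times\mu_m$ satisfying \eqref{eq:spread}.
\end{definition}

The case $\Delta=1$ is that of independent factors. A bigger $\Delta$ allows dependence between the modes, and different laws for different terms.

Let $\mathbb A_j$ be the compact set of $n_j\times n_j$ matrices $A$ with $\det A=1$ and $\|A\|\le eL$. For such $A$, the numbers $\|A\|$, $\|A^{-1}\|$ and $\|A\|\|A^{-1}\|$ are at most $\Lambda$. A map $\mathbf A=A_1\otimes\cdots\otimes A_m$ with $A_j\in\mathbb A_j$ is called \emph{$\alpha$-balancing} if
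\begin{equation}\label{eq:bal}
\bbE_{u\sim\mu_j}\frac{(A_ju)(A_ju)^*}{\|A_ju\|^2}\preceq\Big(\frac1{n_j}+\alpha\Big)I,\qquad j=1,\ldots,m.
\end{equation}
For standard Gaussian factors, the identity is $0$-balancing.

\begin{lemma}\label{lem:balance}
For $0<\alpha\le1$, there is a set $\mathbb A(\alpha)$ of at most $(C/\alpha)^{2n^2m}$ such maps that contains an $\alpha$-balancing map for every choice of laws satisfying \eqref{eq:spread}.
\end{lemma}
\begin{proof}
Consider $f(A)=\bbE_{u\sim\mu_j}\log\|Au\|$ for $\det A=1$. If $v$ is a leading right singular vector of $A$, then $\|Au\|\ge\|A\||v^*u|$. By \eqref{eq:spread},
\[
\bbE(-\log|v^*u|)\le\int_0^\infty\min\{1,Le^{-t}\}\,dt=\log(eL).
\]
So $f(A)>0=f(I)$ outside $\mathbb A_j$, and $f$ has a global minimizer $A\in\mathbb A_j$. Differentiating $f(e^{tH}A)$ at $t=0$, for Hermitian $H$ of trace zero, shows that the expectation in \eqref{eq:bal} equals $I/n_j$. If $\|A'-A\|\le\alpha/\Lambda$, then $\sin\angle(Au,A'u)\le\alpha$ for all $u$, so $A'$ satisfies \eqref{eq:bal}. We take the product of $(\alpha/\Lambda)$-nets of the sets $\mathbb A_j$.
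\end{proof}

\section{Osculating spaces}\label{sec:osc}

For a point $\phi$ with unit factors $\phi_j$, split $\bbC^{n_j}=\bbC\phi_j\oplus\phi_j^\perp$. The tensor space becomes an orthogonal sum of $2^m$ subspaces. The \emph{degree} of one of them is the number of modes in which $\phi_j^\perp$ is chosen.

\begin{definition}
For real $k\ge0$, the \emph{osculating space} $H^k_\phi$ is the sum of the subspaces of degree at most $k$. The orthogonal projection onto it is $P^k_\phi$.
\end{definition}

Thus $H^0_\phi$ is the line $\phi$, and $H^1_\phi$ is the tangent space at $\phi$ to the set of rank-$1$ tensors. In the language of \cite{NWZ}, a tensor lies in $H^k_\phi$ exactly when every product of $\lfloor k\rfloor+1$ linear forms in distinct modes, each vanishing at the corresponding $\phi_j$, is a generating polynomial for it. In particular $\mathbf AH^k_\phi=H^k_{\mathbf A\phi}$.

Let
\[
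Q_\phi(t)=\bigotimes_{j=1}^m\big(\phi_j\phi_j^*+t(I-\phi_j\phi_j^*)\big).
\]
This map multiplies the subspaces of degree $i$ by $t^i$.

\begin{lemma}\label{lem:proj}
For points $\phi,\psi$ and $0\le k\le K$, we have
\begin{align}
\|P^k_\phi-P^k_\psi\|&\le3m\,d(\phi,\psi),\label{eq:lip}\\
\|(I-P^K_\psi)P^k_\phi\|&\le e^m\theta^{K-k}\quad\text{if $d(\phi,\psi)\le\theta$ and $0<\theta\le1$},\label{eq:near}\\
\|P^k_\psi P^k_\phi\|&\le4^k\exp\big(-\tfrac3{16}m\,d(\phi,\psi)^2\big).\label{eq:far}
\end{align}
\end{lemma}
\begin{proof}
Let $\sigma_j=\sin\angle(\phi_j,\psi_j)$. A plane rotation $U_j$ with $\|U_j-I\|\le\sqrt2\sigma_j$ takes the line $\phi_j$ to the line $\psi_j$. Then $U=\bigotimes U_j$ satisfies $P^k_\psi=UP^k_\phi U^*$ and $\|U-I\|\le\sqrt2\sum\sigma_j$. This gives \eqref{eq:lip}.

Let $t=1/\theta$. The $j$th factors of $Q_\psi(t)$ and $Q_\phi(t)$ differ by at most $t\sigma_j$, and their inverses are contractions. Hence
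\[
\|Q_\psi(t)Q_\phi(t)^{-1}\|\le\prod_j(1+t\sigma_j)\le e^m.
\]
Since $\|(I-P^K_\psi)Q_\psi(t)^{-1}\|\le t^{-K}$ and $\|Q_\phi(t)P^k_\phi\|\le t^k$, we get \eqref{eq:near}.

Similarly, $\|P^k_\psi P^k_\phi\|\le4^k\|Q_\psi(2)^{-1}Q_\phi(2)^{-1}\|$. For a unit vector $y\in\bbC^{n_j}$, let $a=\sin\angle(y,\phi_j)$ and $b=\sin\angle(y,\psi_j)$, so that $a+b\ge\sigma_j$. The squared norm of the $j$th factor of $Q_\psi(2)^{-1}Q_\phi(2)^{-1}$ is the maximum over $y$ of
\[
\frac{1-\frac34b^2}{1+3a^2}\le(1-\tfrac34b^2)(1-\tfrac34a^2)\le\exp(-\tfrac38\sigma_j^2).
\]
Finally $\sum\sigma_j^2\ge m\,d(\phi,\psi)^2$, which proves \eqref{eq:far}.
\end{proof}

The \emph{mass} of a finite collection of tensors is the sum of their norms.

\begin{lemma}\label{lem:one}
Let $x,x'$ be rank-$1$ tensors and let $\sigma=\sin\angle(x,x')$.
\begin{enumerate}
\item[(i)] We have $d(x,x')\le\sigma\le\|x-x'\|/\|x\|$.
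\item[(ii)] The difference $x-x'$ is a sum of rank-$1$ tensors in $B(x,\sigma+1/m)$, of mass at most $4m\|x-x'\|$.
\item[(iii)] The tensor $(I-P^1_{x'})x$ has norm at most $\sigma^2\|x\|$. It is a sum of rank-$1$ tensors in $B(x',d(x,x')+2/m)$, of mass at most $m\sigma^2\|x\|$.
\item[(iv)] If $t\in H^1_x$ and $\|t-x\|\le\|x\|/2$, then $t$ is within $2\|t-x\|^2/\|x\|$ of a rank-$1$ tensor.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x=\lambda\bigotimes u_j$ and $x'=\lambda'\bigotimes u_j'$, with unit factors and $c_j=u_j^*u'_j\ge0$. Let $\sigma_j=(1-c_j^2)^{1/2}$. Then $1-\sigma^2=\prod(1-\sigma_j^2)$, so $\sigma_j\le\sigma$. Also $\sigma\|x\|$ is the distance from $x$ to the line $x'$. This gives (i).

For (ii), replace the factors of $x$ by those of $x'$ one at a time. This gives $m$ terms, of norms $|\lambda|\|u_j-u_j'\|\le\sqrt2\|x-x'\|$. The remaining term $(\lambda-\lambda')\bigotimes u_j'$ has norm at most $(1+\sqrt2m)\|x-x'\|$, by the triangle inequality.

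For (iii), write $u_j=c_ju_j'+v_j$ and expand $x$. Group the terms of degree at least two according to the first two modes $i<j$ in which $v$ occurs. Each nonzero group is a rank-$1$ tensor in the stated ball, and different groups are orthogonal. Their squared norms add up to
\[
\|x\|^2\sum_i\sigma_i^2\prod_{l<i}c_l^2\,\Big(1-\prod_{l>i}c_l^2\Big)\le\sigma^4\|x\|^2.
\]
There are fewer than $m^2$ groups, so the Cauchy--Schwarz inequality bounds the mass.

For (iv), write $t=b\bigotimes u_j+\sum_ju_1\otimes\cdots\otimes w_j\otimes\cdots\otimes u_m$ with $w_j\perp u_j$. Then $|b|\ge\|x\|/2$ and $q:=\sum\|w_j\|^2/|b|^2\le\|t-x\|^2/|b|^2\le1$. The squared distance from $t$ to $b\bigotimes(u_j+w_j/b)$ is at most $|b|^2(e^q-1-q)\le|b|^2q^2$.
\end{proof}

\subsection{A null space property}

A \emph{family} is a finite collection $z=(z_\phi)$ of tensors, each attached to a point $\phi$. Points may be repeated. The family has \emph{order $k$} if $z_\phi\in H^k_\phi$ for all its members. Its mass is denoted by $|z|$. For $\Omega\subseteq\bbS$, let $z(\Omega)$ be the sum of the members attached to points of $\Omega$. From now on, $\psi_1,\ldots,\psi_r$ denote points.

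\begin{definition}
The points $\psi_1,\ldots,\psi_r$ are \emph{$(K,\gamma)$-stable} if their mutual distances exceed $6\rho$ and there are sets $\Omega_s$, with $B(\psi_s,\rho)\subseteq\Omega_s\subseteq B(\psi_s,3\rho)$, such that
\begin{equation}\label{eq:nsp}
\sum_{s=1}^r\|P^K_{\psi_s}z(\Omega_s)\|\le\gamma|z|+2r\|z(\bbS)\|
\end{equation}
for every family $z$ of order $K$.
\end{definition}

The sets $\Omega_s$ are disjoint. For a family whose sum is zero, \eqref{eq:nsp} says that only a small part of its mass is visible at the points $\psi_s$. Random points have this property.

\begin{theorem}\label{thm:nsp}
Let the factors be $(L,\Delta)$-random with $r\Delta\le N$. Let $0<\alpha\le1$, let $\mathbf A$ be a fixed $\alpha$-balancing map, and let $\psi_s=\mathbf A(u^{s,1}\otimes\cdots\otimes u^{s,m})$. Put
\[
K=\alpha m,\qquad D=\alpha^{-K}(1+2n\alpha)^m,\qquad
\beta=\max\{r\Delta D/N,\ 16^Ke^{-m\rho^2}\}.
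\]
For every $\gamma>0$, the points $\psi_s$ are $(K,\gamma)$-stable with probability at least
\[
1-N^{-1}-C\gamma^{-1}m^2\sqrt{D\beta}.
\]
\end{theorem}

The proof uses the vector contraction inequality of Maurer \cite{Maurer}, in the following form. Let $T$ be a bounded set of tuples $t=(t_1,\ldots,t_r)$ of vectors in $\mathbb R^p$. Let the scalars $\varepsilon_s$ and the entries of the vectors $g_s\in\mathbb R^p$ be independent uniform signs. Then
\begin{equation}\label{eq:maurer}
\bbE\sup_{t\in T}\sum_s\varepsilon_s\|t_s\|\le\sqrt2\,\bbE\sup_{t\in T}\sum_s\langle g_s,t_s\rangle.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nsp}]
We write $\Pi_\phi=P^K_\phi$.

\emph{Step 1: small balls.} For $u\sim\mu_j$, the unit vector $w=A_ju/\|A_ju\|$ satisfies \eqref{eq:spread} with $L\Lambda$ in place of $L$. Testing against a vector orthogonal to a fixed vector $v$, we get $\Pr(\sin\angle(w,v)\le t)\le L\Lambda t$. If two points are within distance $6\rho$, at least half of the $m$ sines are at most $12\rho$. So, for every fixed point $\phi$, \eqref{eq:rho} gives
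\begin{equation}\label{eq:ball}
\Pr\big(d(\psi_s,\phi)\le6\rho\big)\le\Delta\,2^m(12L\Lambda\rho)^{m/2}=\Delta n^{-3m}\le\Delta N^{-3}.
\end{equation}
By independence, the mutual distances exceed $6\rho$ with probability at least $1-N^{-1}$.

\emph{Step 2: second moments.} We have $\Pi_\phi\preceq\alpha^{-K}Q_\phi(\alpha)$. Taking traces gives $\dim H^K_\phi\le D$. Taking expectations mode by mode and using \eqref{eq:bal} gives
\begin{equation}\label{eq:moment}
\sum_s\bbE\,\Pi_{\psi_s}\preceq r\Delta\,\alpha^{-K}\prod_j\Big(\frac1{n_j}+2\alpha\Big)I\preceq\beta I.
\end{equation}

\emph{Step 3: reduction to random signs.} Let $\bbG=\bbG_{N^{-5}}$, so that $\log|\bbG|\le Cm^2$. For each point $\phi$, fix $\phi^\circ\in\bbG$ with $d(\phi,\phi^\circ)\le N^{-5}\le\rho$. For a point $\psi$, define
\[
\Omega(\psi)=\{\phi:d(\phi^\circ,\psi)\le2\rho\},\qquad
J_\psi z=\Pi_\psi\,z\big(\bbS\setminus\Omega(\psi)\big).
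\]
The sets $\Omega_s=\Omega(\psi_s)$ satisfy the required inclusions. For a fixed family $z$, we have $\|J_{\psi_s}z\|\le\|z(\bbS)\|+\|z(\Omega_s)\|$. Hence \eqref{eq:ball} implies
\[
M(z):=\sum_s\bbE\|J_{\psi_s}z\|\le r\|z(\bbS)\|+N^{-2}|z|.
\]
Let
\[
Z=\sup_z\Big(\sum_s\|J_{\psi_s}z\|-M(z)\Big)\ge0,
\]
where $z$ ranges over the families of order $K$ with $|z|\le1$. The expression depends continuously on the finitely many sums $z(\{\phi:\phi^\circ=\xi\})$, $\xi\in\bbG$, so $Z$ is measurable. Since $\Pi_{\psi_s}z(\Omega_s)=\Pi_{\psi_s}z(\bbS)-J_{\psi_s}z$, homogeneity gives
\begin{equation}\label{eq:Z}
\sum_s\|\Pi_{\psi_s}z(\Omega_s)\|\le(Z+N^{-2})|z|+2r\|z(\bbS)\|
\end{equation}
for all families of order $K$.

Identify the tensor space with $\mathbb R^{2N}$. Symmetrization \cite{LT}, followed by \eqref{eq:maurer} for fixed $\psi_s$, gives
\[
\bbE Z\le2\,\bbE\sup_z\sum_s\varepsilon_s\|J_{\psi_s}z\|
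\le2\sqrt2\,\bbE\sup_z\sum_s\re\langle g_s,J_{\psi_s}z\rangle.
\]
The last sum is linear in $z$, so it suffices to consider families with one member. Its supremum is therefore $\sup_\phi\|\Pi_\phi v_{\phi^\circ}\|$, where
\[
v_\xi=\sum_{s:\ d(\xi,\psi_s)>2\rho}\Pi_{\psi_s}g_s,\qquad\xi\in\bbG.
\]
By \eqref{eq:lip} and $\|v_\xi\|\le r\sqrt{2N}$, this is at most $N^{-2}+\max_{\xi\in\bbG}\|\Pi_\xi v_\xi\|$.

\emph{Step 4: the maximum over the grid.} Fix $\xi\in\bbG$ and a unit tensor $h\in H^K_\xi$. Let $b_s=\|\Pi_{\psi_s}h\|^2$ if $d(\xi,\psi_s)>2\rho$, and let $b_s=0$ otherwise. These variables are independent. They satisfy $b_s\le\beta$ by \eqref{eq:far}, and $\sum\bbE b_s\le\beta$ by \eqref{eq:moment}. Let $V$ be plus or minus the real or imaginary part of $\langle h,v_\xi\rangle$. Given the $\psi_s$, it is a sum of independent signs whose squared coefficients add up to $\sum b_s$. Since $e^{t/2}\le1+t$ on $[0,1]$,
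\[
\bbE e^{V/\sqrt\beta}\le\prod_s\bbE e^{b_s/(2\beta)}\le\prod_s(1+\bbE b_s/\beta)\le e.
\]
Let $h$ run through an orthonormal basis of each $H^K_\xi$. This gives at most $4D|\bbG|$ variables $V$. By Jensen's inequality, their maximum has expectation at most $\sqrt\beta\,(1+\log(4D|\bbG|))\le Cm^2\sqrt\beta$. Each $\|\Pi_\xi v_\xi\|$ is at most $\sqrt{2D}$ times that maximum. As $D\beta\ge1/N$, we conclude that
\[
\bbE(Z+N^{-2})\le Cm^2\sqrt{D\beta}.
\]
The theorem follows from \eqref{eq:Z} and Markov's inequality.
\end{proof}

Stability also bounds the condition number of the decomposition.

\begin{lemma}\label{lem:cond}
Let $\psi_1,\ldots,\psi_r$ be $(K,1/8)$-stable. If tensors $f_s$ satisfy $\|(I-P^K_{\psi_s})f_s\|\le\|f_s\|/(20r)$, then $\sum_s\|f_s\|\le3r\|\sum_sf_s\|$.
\end{lemma}
\begin{proof}
Let $M=\sum\|f_s\|$. Attach $P^K_{\psi_s}f_s$ to $\psi_s$ and apply \eqref{eq:nsp}. This gives $\frac78\cdot\frac{19}{20}M\le2r\|\sum f_s\|+\frac1{10}M$.
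\end{proof}

\section{Low rank tensor decompositions}\label{sec:dec}

The results of this section are deterministic. We fix points $\psi_1,\ldots,\psi_r$ at mutual distances bigger than $6\rho$, and tensors $x_s$ on the lines $\psi_s$, which may be zero. We assume that
\begin{equation}\label{eq:promise}
\Big\|\mF-\sum_{s=1}^rx_s\Big\|\le\eps,\qquad\eps>0.
\end{equation}
A list of rank-$1$ tensors is \emph{valid} if its members can be labelled as $\hat x_s$, with distinct indices $s$, so that $\|\hat x_s-x_s\|\le\|x_s\|/m$. We put $\hat x_s=0$ for the unused indices, and call $\sum_{s=1}^r\|x_s-\hat x_s\|$ the \emph{error} of the list. The empty list is valid.

\subsection{Reading off rank-$1$ terms}

Let $0<\theta\le\rho/2$ and $B_s=B(\psi_s,\theta)$. A member of a family is \emph{near} if its point lies in some $B_s$, and is \emph{far} otherwise. A family $y$ is \emph{$\tau$-accurate} if
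\[
\sum_s\|y(B_s)-x_s\|+\sum_{\text{far}}\|y_\phi\|\le\tau.
\]

\begin{alg}\label{alg:read} (Extraction of rank-$1$ terms.)
\begin{itemize}
\item[Input:] A family $y$ and numbers $\theta,\tau>0$.
\item[Step 1] Mark each point $\phi$ of the family for which $\|y(B(\phi,2\theta))\|>\tau$.
\item[Step 2] Select a maximal set of marked points whose mutual distances exceed $6\theta$.
\item[Step 3] For each selected $\phi$, let $\mY=y(B(\phi,4\theta))$. If $\|\mY\|>N\tau$, put $\rone(\mY)$ in the list.
\item[Output:] The list.
\end{itemize}
\end{alg}

\begin{lemma}\label{lem:read}
If $y$ is $\tau$-accurate, Algorithm~\ref{alg:read} returns a valid list of error at most $N^2\tau$.
\end{lemma}
\begin{proof}
If a set $\Omega$ contains $B_s$ and misses the other balls $B_{s'}$, then $\|y(\Omega)-x_s\|\le\tau$. If it misses all of them, then $\|y(\Omega)\|\le\tau$. So every marked point is within $3\theta$ of some $\psi_s$. The $\psi_s$ are more than $12\theta$ apart. Hence Step~2 selects exactly one point for each $s$ that has a marked point, and the corresponding $\mY$ satisfies $\|\mY-x_s\|\le\tau$. If $\|x_s\|>2\tau$, then $B_s$ contains a point of the family, and that point is marked.

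It follows that $\|x_s\|\le(N+1)\tau$ for every unused index. For a used index, $\|x_s\|\ge(N-1)\tau$, and \eqref{eq:hosvd} gives $\|\hat x_s-x_s\|\le(1+\sqrt m)\tau\le\|x_s\|/m$. The error is at most $r(N+1)\tau\le N^2\tau$.
\end{proof}

\subsection{An algorithm for ranks up to $N^{1-\delta}$}

We choose four positive constants, in the following order. First choose $\alpha$ so small that $D\beta\le e^{-cm}$ in Theorem~\ref{thm:nsp} whenever $r\Delta\le N^{1-\delta}$. This is possible because $D^{1/m}\to1$ and $16^\alpha\to1$ as $\alpha\to0$. Then choose $\theta\le\rho/2$, then $\kappa\le\alpha/2$, and finally $\eta\le\theta$, so that
\[
e\,\theta^{\alpha/2}\le n^{-10},\qquad4^\kappa e^{-3\theta^2/16}<1,\qquad e\,(2\eta)^\kappa\le n^{-10}.
\]
Let $K=\alpha m$ and $k=\kappa m$. For large $m$, Lemma~\ref{lem:proj} gives
\begin{align}
\|(I-P^K_\psi)P^k_\phi\|&\le N^{-10}&&\text{if }d(\phi,\psi)\le\theta,\label{eq:a}\\
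\|P^k_\psi P^k_\phi\|&\le1/8&&\text{if }d(\phi,\psi)>\theta,\label{eq:b}\\
\|(I-P^k_\psi)P^0_\phi\|&\le N^{-10}&&\text{if }d(\phi,\psi)\le2\eta.\label{eq:c}
\end{align}

For a tensor $\mR$, consider the convex optimization problem
\begin{equation}\label{eq:prog}
\min_{y_\phi\in H^k_\phi\ (\phi\in\bbG_\eta)}\quad\sum_\phi\|y_\phi\|+3r\Big\|\mR-\sum_\phi y_\phi\Big\|.
\end{equation}
Its minimizers have mass at most $3r\|\mR\|$, and the objective has Lipschitz constant at most $4r|\bbG_\eta|^{1/2}$. So the subgradient method finds a value within $\tau$ of the minimum, in a number of operations that is polynomial in $N$, $|\bbG_\eta|$ and $\|\mR\|/\tau$. Since $\eta$ is constant, $|\bbG_\eta|\le N^C$.

\begin{alg}\label{alg:dec} (Rank-$r$ tensor decomposition.)
\begin{itemize}
\item[Input:] A tensor $\mF$, a rank $r$ and a number $\eps>0$. Start with the empty list.
\item[Step 1] Let $\mR$ be $\mF$ minus the sum of the list, and let $\tau=N^{-8}\|\mR\|$. If $\tau\le\eps$, stop.
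\item[Step 2] Find a family $y$ whose value in \eqref{eq:prog} is within $\tau$ of the minimum.
\item[Step 3] Add the members of the list to $y$, each attached to its own point. Replace the list by the output of Algorithm~\ref{alg:read} for this family and the numbers $\theta,N\tau$.
\item[Step 4] If the new list has at most $r$ members and its sum is within $\|\mR\|/2$ of $\mF$, go to Step~1. Otherwise, empty the list and stop.
\item[Output:] The list.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:dec}
Algorithm~\ref{alg:dec} uses at most $N^C\log(2+\|\mF\|/\eps)$ operations. If the points $\psi_s$ are $(K,1/8)$-stable and \eqref{eq:promise} holds, it returns a valid list of error at most $N^9\eps$.
\end{theorem}
\begin{proof}
Each round costs $N^C$ operations, and the algorithm continues only if the residual is halved. This proves the first claim.

Suppose the current list is valid. Put $f_s=x_s-\hat x_s$, $M=\sum\|f_s\|$ and $\Pi_s=P^K_{\psi_s}$. Choose $\xi_s\in\bbG_\eta$ with $d(\xi_s,\psi_s)\le\eta$. By Lemma~\ref{lem:one}(i) and (ii), $f_s$ is a sum of rank-$1$ tensors of mass at most $4m\|f_s\|$, all within $2/m\le\eta$ of $\psi_s$. This is also true when $\hat x_s=0$. By \eqref{eq:c},
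\begin{equation}\label{eq:leak}
\|(I-P^k_\phi)f_s\|\le4mN^{-10}\|f_s\|\qquad\text{for }\phi\in\{\psi_s,\xi_s\}.
\end{equation}
So Lemma~\ref{lem:cond} gives $M\le3r(\|\mR\|+\eps)$. If the algorithm stops in Step~1, then $M\le N^9\eps$, as required.

Now suppose $\tau>\eps$. Then $M\le6r\|\mR\|$, and the right hand sides of \eqref{eq:leak} add up to at most $\tau$. The tensors $P^k_{\xi_s}f_s$, attached to the points $\xi_s$, are feasible for \eqref{eq:prog} and have value at most $M+6r\tau$. Let $y$ be the family of Step~2. Let $\zeta$ be the mass of its far members, and let $\omega=\|\mR-y(\bbS)\|$. Then
\begin{equation}\label{eq:opt}
\sum_{\text{near}}\|y_\phi\|+\zeta+3r\omega\le M+7r\tau.
\end{equation}
In particular $|y|\le13r\|\mR\|$, so \eqref{eq:a} gives $\sum_s\|(I-\Pi_s)y(B_s)\|\le\tau$.

Let $w_s=\Pi_s(y(B_s)-f_s)$. By the last bound and \eqref{eq:leak},
\begin{equation}\label{eq:w}
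\sum_s\|y(B_s)-f_s-w_s\|\le2\tau.
\end{equation}
Let $z$ consist of the far members of $y$ and of the tensors $w_s$, attached to $\psi_s$. This family has order $K$, and $\|z(\bbS)\|\le\omega+3\tau$ by \eqref{eq:promise} and \eqref{eq:w}. Write $z(\Omega_s)=w_s+b_s$, where $b_s$ is the sum of the far members in $\Omega_s$. Let $S=\sum_s\|w_s+\Pi_sb_s\|$. Then $\sum\|w_s\|\le S+\zeta$, so \eqref{eq:nsp} gives $S\le\frac18(S+2\zeta)+2r(\omega+3\tau)$. That is,
\begin{equation}\label{eq:S}
7S\le2\zeta+16r\omega+48r\tau.
\end{equation}

Next choose a unit tensor $h_s\in H^k_{\psi_s}$ with $\langle h_s,f_s\rangle=\|P^k_{\psi_s}f_s\|$. By \eqref{eq:b}, $\sum|\langle h_s,b_s\rangle|\le\zeta/8$. Since $\Pi_sh_s=h_s$,
\begin{align*}
\sum_{\text{near}}\|y_\phi\|\ge\sum_s\re\langle h_s,y(B_s)\rangle
&=\sum_s\|P^k_{\psi_s}f_s\|+\sum_s\re\langle h_s,w_s\rangle\\
&\ge M-\tau-S-\zeta/8.
\end{align*}
With \eqref{eq:opt}, this gives $\frac78\zeta+3r\omega\le S+8r\tau$. Substituting \eqref{eq:S}, we get
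\[
\tfrac{33}{56}\zeta+\tfrac57r\omega\le15r\tau.
\]
Hence $\zeta\le26r\tau$, $\omega\le21\tau$ and $S\le63r\tau$. By \eqref{eq:w},
\[
\sum_s\|y(B_s)-f_s\|+\zeta\le S+2\zeta+2\tau\le117r\tau\le N\tau.
\]

Each nonzero $\hat x_s$ lies in $B_s$, by Lemma~\ref{lem:one}(i). So the family of Step~3 is $N\tau$-accurate. By Lemma~\ref{lem:read}, the new list is valid, and its sum is within $N^3\tau+\eps\le\|\mR\|/2$ of $\mF$. The test in Step~4 is passed, and the theorem follows by induction.
\end{proof}

\subsection{An algorithm for ranks up to $N/m^{10}$}

A finer grid allows us to take $k=0$ and $K=1$.

\begin{alg}\label{alg:fine} (Decomposition on a fine grid.)
\begin{itemize}
\item[Input:] A tensor $\mF$, a rank $r$ and a number $\eps>0$.
\item[Step 1] Let $k=0$, $\mR=\mF$ and $\eta=N^{-2}\eps/(\|\mF\|+\eps)$. Find a family $y$ whose value in \eqref{eq:prog} is within $\eps$ of the minimum.
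\item[Step 2] Apply Algorithm~\ref{alg:read} to $y$, with $\theta=\rho/2$ and $\tau=N\eps$.
\item[Output:] The resulting list, or the empty list if it has more than $r$ members.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:fine}
Algorithm~\ref{alg:fine} uses at most $(N+N\|\mF\|/\eps)^{Cm}$ operations. If the points $\psi_s$ are $(1,\frac1{8m})$-stable and \eqref{eq:promise} holds, it returns a valid list of error at most $N^3\eps$.
\end{theorem}
\begin{proof}
The cost follows from the size of the grid. By Lemma~\ref{lem:cond}, $M:=\sum\|x_s\|\le3r(\|\mF\|+\eps)$. Each $x_s$ is within $\sqrt2m\eta\|x_s\|$ of a tensor of the same norm on a line of the grid. These errors add up to at most $\eps$. So \eqref{eq:opt} holds with $\eps$ in place of $\tau$, where $\zeta$ and $\omega$ are defined as before.

Let $\Pi_s=P^1_{\psi_s}$ and $w_s=\Pi_sy(B_s)-x_s$. For $\phi\in B_s$, put $\sigma_\phi=\sin\angle(\phi,\psi_s)$, and let $G=\sum_{\text{near}}\sigma_\phi^2\|y_\phi\|$. By Lemma~\ref{lem:one}(iii), $(I-\Pi_s)y(B_s)$ is a sum of rank-$1$ tensors in $B(\psi_s,\rho)$. Their mass, summed over $s$, is at most $mG$. Let $z$ consist of these tensors attached to their own points, the $w_s$ attached to $\psi_s$, and the far members of $y$. Then $\|z(\bbS)\|\le\omega+\eps$. Moreover $\Pi_sz(\Omega_s)=w_s+\Pi_sb_s$, where $b_s$ is the sum of the far members of $y$ in $\Omega_s$. With $S=\sum\|w_s+\Pi_sb_s\|$, we have $|z|\le S+2\zeta+mG$. So \eqref{eq:nsp} gives
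\[
7S\le2\zeta+G+16r(\omega+\eps).
\]

Let $h_s$ be a unit tensor on the line $\psi_s$ with $\langle h_s,x_s\rangle=\|x_s\|$. For $\phi\in B_s$, we have $|\langle h_s,y_\phi\rangle|\le(1-\sigma_\phi^2/2)\|y_\phi\|$. By \eqref{eq:far} with $k=0$, we also have $\sum|\langle h_s,b_s\rangle|\le\zeta/8$. Therefore
\[
\sum_{\text{near}}\|y_\phi\|-G/2\ge\sum_s\re\langle h_s,y(B_s)\rangle\ge M-S-\zeta/8.
\]
The two displayed inequalities and \eqref{eq:opt} imply
\[
\tfrac5{14}G+\tfrac{33}{56}\zeta+\tfrac57r\omega\le10r\eps.
\]
So $G$, $\zeta$ and $S$ are at most $Cr\eps$. By Lemma~\ref{lem:one}(iii) again,
\[
\sum_s\|y(B_s)-x_s\|+\zeta\le S+2\zeta+G\le N\eps.
\]
Lemma~\ref{lem:read} completes the proof.
\end{proof}

\section{Low rank tensor approximations}\label{sec:app}

A balancing map changes the weights by exponentially varying amounts that depend on the factors. This does no harm, because stability does not involve the weights. It also distorts the norm. We correct that by one Gauss--Newton step in the original coordinates. Let $\alpha$ be the constant chosen in Section~\ref{sec:dec}.

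\begin{alg}\label{alg:app} (Rank-$r$ tensor approximation.)
\begin{itemize}
\item[Input:] A tensor $\mF$, a rank $r$ and a number $\eps>0$. Do Steps 1--3 for every $\mathbf A\in\mathbb A(\alpha)$.
\item[Step 1] Apply Algorithm~\ref{alg:dec} to $(\mathbf A\mF,r,\Lambda^m\eps)$. Apply $\mathbf A^{-1}$ to its output, and call the resulting list $(\hat x_s)$.
\item[Step 2] Solve the linear least squares problem
\[
\min\Big\{\Big\|\mF-\sum_st_s\Big\|:\ t_s\in H^1_{\hat x_s}\Big\}.
\]
\item[Step 3] Record the two candidates $\sum_s\hat x_s$ and $\sum_s\rone(t_s)$.
\item[Output:] The candidate $\widehat\mX$ that is closest to $\mF$, with its rank-$1$ terms.
\end{itemize}
\end{alg}

\subsection{Approximation error analysis}

For weights $\lambda\in\bbC^r$, denote
\[
x_s=\lambda_su^{s,1}\otimes\cdots\otimes u^{s,m},\qquad
\mX=\sum_{s=1}^rx_s,\qquad\lambda_{\min}=\min_s|\lambda_s|.
\]
We use the convention $\eps/0=\infty$.

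\begin{theorem}\label{thm:main}
For all $n\ge2$, $L\ge1$ and $\delta\in(0,1)$, there are $c,C,m_0>0$ with the following property. Let $m\ge m_0$ and $2\le n_j\le n$. Let the factors be $(L,\Delta)$-random with $r\Delta\le N^{1-\delta}$. Then, with probability at least $1-N^{-c}$, the following hold for all $\lambda\in\bbC^r$, all $\eps>0$ and all $\mF$ with $\|\mF-\mX\|\le\eps$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:app} returns a sum $\widehat\mX$ of at most $r$ rank-$1$ tensors with
\begin{equation}\label{eq:main}
\|\mF-\widehat\mX\|\le\|\mF-\mX\|+N^C\eps\min\{1,\eps/\lambda_{\min}\}.
\end{equation}
\item[(ii)] For a map $\mathbf A\in\mathbb A(\alpha)$ that depends only on the laws $\mu_j$, the list of Step~1, relabelled and padded with zeros, satisfies $\sum_s\|x_s-\hat x_s\|\le N^C\eps$.
\end{enumerate}
The algorithm uses at most $N^C\log(2+\|\mF\|/\eps)$ operations.
\end{theorem}
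\begin{proof}
The cost follows from Theorem~\ref{thm:dec} and $|\mathbb A(\alpha)|\le N^C$. By Lemma~\ref{lem:balance}, we can fix an $\alpha$-balancing map $\mathbf A\in\mathbb A(\alpha)$. By Theorem~\ref{thm:nsp} and the choice of $\alpha$, the points $\psi_s=\mathbf A(u^{s,1}\otimes\cdots\otimes u^{s,m})$ are $(K,1/8)$-stable with probability at least $1-N^{-c}$. Here $K=\alpha m\ge1$. This event does not depend on $\lambda$, $\eps$ or $\mF$, and we assume that it occurs.

Both $\mathbf A$ and $\mathbf A^{-1}$ have norm at most $\Lambda^m\le N^C$. Theorem~\ref{thm:dec}, applied to the terms $\mathbf Ax_s$, gives
\[
\sum_s\|x_s-\hat x_s\|\le\eps_1:=\Lambda^{2m}N^9\eps.
\]
This proves (ii). It also shows that the first candidate is within $\|\mF-\mX\|+\eps_1$ of $\mF$. Let $\eps_2=12r\Lambda^{2m}\eps_1$. If $\lambda_{\min}<10m\eps_2$, then $\eps/\lambda_{\min}\ge N^{-C}$, and \eqref{eq:main} follows after enlarging $C$.

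Suppose now that $\lambda_{\min}\ge10m\eps_2$. Then $\|\hat x_s\|\ge\lambda_{\min}/2$ for all $s$. By Lemma~\ref{lem:one}(i) and (iii), the distance from $x_s$ to $H^1_{\hat x_s}$ is at most $\|x_s-\hat x_s\|^2/\lambda_{\min}$. So the solution of Step~2 satisfies
\begin{equation}\label{eq:ls}
\Big\|\mF-\sum_st_s\Big\|\le\|\mF-\mX\|+\eps_1^2/\lambda_{\min}.
\end{equation}
The tuple $(\hat x_s)$ is also feasible in Step~2, so $\|\sum(t_s-\hat x_s)\|\le2(\eps+\eps_1)\le4\eps_1$.

The tensor $f_s=\mathbf A(t_s-\hat x_s)$ lies in $H^1_{\mathbf A\hat x_s}$. By \eqref{eq:lip} and Lemma~\ref{lem:one}(i),
\[
\|(I-P^K_{\psi_s})f_s\|\le3m\,d(\mathbf A\hat x_s,\psi_s)\|f_s\|
\le\frac{3m\Lambda^{2m}\eps_1}{\lambda_{\min}}\|f_s\|\le\frac{\|f_s\|}{20r}.
\]
Lemma~\ref{lem:cond} now gives $\sum\|t_s-\hat x_s\|\le3r\Lambda^{2m}\cdot4\eps_1=\eps_2$. By Lemma~\ref{lem:one}(iv) and \eqref{eq:hosvd},
\[
\sum_s\|t_s-\rone(t_s)\|\le4\sqrt m\,\eps_2^2/\lambda_{\min}.
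\]
Together with \eqref{eq:ls}, this proves \eqref{eq:main} for the second candidate.
\end{proof}

When the laws are known, only one balancing map has to be tried, and (ii) identifies the terms. When the noise level is unknown, one can try $\eps=2^{-i}\|\mF\|$ for $i=0,1,\ldots$, down to any desired precision, and keep the best output. For a value of $\eps$ between $\|\mF-\mX\|$ and $2\|\mF-\mX\|$, the bound \eqref{eq:main} gives
\[
\|\mF-\widehat\mX\|\le\Big(1+4N^C\frac{\|\mF-\mX\|}{\lambda_{\min}}\Big)\|\mF-\mX\|.
\]

\begin{theorem}\label{thm:second}
In Algorithm~\ref{alg:app}, take $\alpha=1/m$ and replace Algorithm~\ref{alg:dec} by Algorithm~\ref{alg:fine}. Then conclusions {\rm(i)} and {\rm(ii)} of Theorem~\ref{thm:main} hold for $r\Delta\le N/m^{10}$, with probability at least $1-C/m$. The number of operations is at most $(N+N\|\mF\|/\eps)^{C\log N}$. The constants depend only on $n$ and $L$.
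\end{theorem}
\begin{proof}
In Theorem~\ref{thm:nsp} we now have $K=1$, $D\le e^{2n}m$ and $\beta\le Cm^{-9}$. So the points $\psi_s$ are $(1,\frac1{8m})$-stable with probability at least $1-C/m$. The proof of Theorem~\ref{thm:main} then applies, with Theorem~\ref{thm:fine} in place of Theorem~\ref{thm:dec}. For the cost, note that $|\mathbb A(1/m)|\le m^{Cm}$ and $m\le\log_2N$.
\end{proof}

\begin{exmp}
Consider a latent class model with $r$ classes and $m$ binary variables. Its probability table is a tensor \eqref{eq:cp} whose factors are proportional to $(p_{s,j},1-p_{s,j})$. The argument by reshaping and Kruskal's criterion gives generic identifiability for $m\ge2\lceil\log_2r\rceil+1$ \cite{AMR}. Suppose the $p_{s,j}$ are independent and uniform in $[0,1]$, and let
\[
m=\lceil(1+\delta)\log_2r\rceil.
\]
The empirical table of $q$ samples has mean squared error at most $1/q$. So Theorem~\ref{thm:main}(ii) shows that, with high probability, all classes of probability at least $r^{-O(1)}$ can be learned to inverse polynomial accuracy, with time and sample size polynomial in $r$. The class probabilities may depend on the $p_{s,j}$ in any way. By counting parameters, $\log_2r$ variables are not enough.
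\end{exmp}

\section{Conclusions}\label{sec:con}

For tensors of high order and bounded dimensions with random factors, decompositions and quasi-optimal approximations can be computed in polynomial time up to rank $N^{1-\delta}$. In this setting, the computational limit and the uniqueness limit therefore have the same exponent.

The results hold with high probability, whereas the algebraic methods of \cite{NWZ} apply to all generic tensors in their smaller range of ranks. The exponent $C$ given by our proof is very large and grows as $\delta\to0$, so we make no claim of practical efficiency. We do not know whether polynomial time suffices at rank $N/(\log N)^{O(1)}$, or whether generic tensors can be decomposed efficiently at any rank $N^{1/2+\delta}$.

\end{document}
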